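# Finding Mobile Data in Any Number of Rounds: A Tight 8/7 Bound and an Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One of $N$ locked boxes holds a token. Every box has a known probability of holding it and a positive unlocking cost. A searcher unlocks a set of boxes in each of at most $D$ rounds, stops when the token appears, and wants to minimize the expected total cost. The game models paging in cellular networks and querying in sensor networks.

Algorithm FRO sorts the boxes by the ratio of probability to cost and cuts the sorted list into rounds in the best possible way. Bar-Noy, Cheilaris, Feng, and Levin proved that its approximation ratio is $8/7$ for two rounds and conjectured the same bound for more rounds. We prove their conjecture: the worst-case ratio of FRO is exactly $8/7$ for all $N>D\ge2$. They also asked for a polynomial time approximation scheme when $D$ is not a constant. We give one that computes a $(1+\varepsilon)$-approximation with $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}N^4$ arithmetic operations, for any $D$ and any $0<\varepsilon\le1$.

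**Keywords:** search under delay constraints, partitioning, randomized rounding, approximation algorithms

## 1. INTRODUCTION

We study a search game introduced by Bar-Noy, Cheilaris, Feng, and Levin [3]. There are $N$ boxes, and exactly one contains a token. Box $i$ contains it with probability $p_i$ and can be unlocked at cost $w_i>0$. A *search strategy* distributes the boxes over at most $D$ rounds. All boxes of a round are unlocked together, and the search ends with the round that reveals the token. The task is to find a strategy of minimum expected cost.

When $D=N$, it is optimal to unlock one box at a time in non-increasing order of $p_i/w_i$, by Smith's rule [14]. For smaller $D$, Algorithm FRO (follow ratio order) keeps this order and uses dynamic programming to decide where each round ends. It is not always optimal, because it cannot group small boxes that lie on opposite sides of a large one.

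**Example:** The following instance is from [3], up to scaling. Let $D=2$, let the costs be $1,3,1$, and let the probabilities be $\frac14,\frac34,0$. Ending the first round after the first box costs $\frac14\cdot1+\frac34\cdot5=4$. Ending it after the second box also costs $4$. Unlocking the middle box alone in the first round costs only $\frac34\cdot3+\frac14\cdot5=\frac72$. Thus FRO can lose a factor of $8/7$.

**Motivation:** In a cellular network, the token is a user, the boxes are cells, and the costs describe congestion. In a sensor network, the token is a data item and the costs describe the energy spent on queries. In both, $D$ is the tolerated delay, so it is desirable to have guarantees that hold for every $D$.

**Prior art and related work:** For equal costs, dynamic programming solves the problem exactly [4, 10]. For general costs, the closest work is [3]. It shows that the problem is strongly NP-hard when $D$ is part of the input and that FRO has ratio $8/7$ for $D=2$. It also gives a polynomial time approximation scheme (PTAS) for $D=2$ and outlines an extension to constant $D$. The analysis of FRO there reduces the problem to at most $D^2$ boxes, and the resulting cases were left unresolved already for $D=3$. The $8/7$ bound for $D>2$ and a PTAS for arbitrary $D$ are the first two open problems of [3]. We know of no earlier solution to either.

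Agnetis, Hermans, Leus, and Rostami [2] study the game with a limit on the number of boxes per round. They prove hardness results and give a fully polynomial scheme for two rounds. Segev and Shaposhnik [12] give a PTAS for a related testing problem, in which components fail independently and batches have a setup cost instead of a bound on their number.

**Contributions:** We settle both problems, for arbitrary probabilities and positive costs.

First, FRO is an $8/7$-approximation for every $D$, and this is tight for all $N>D\ge2$ (Theorem 1). The proof puts a price on rounds and removes by induction every box that can pay for a round of its own. It then rounds an optimal strategy at random to one that follows the ratio order.

Second, there is an efficient PTAS for arbitrary $D$, that is, one in which the exponent of $N$ does not depend on $\varepsilon$ (Theorem 2). It rests on the fact that some near-optimal strategy departs from the ratio order only inside blocks of $O(\varepsilon^{-2})$ rounds. By strong NP-hardness, there is no fully polynomial scheme for arbitrary $D$ unless P = NP.

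Several tools are borrowed. Convexity in the number of rounds is the Monge path property of Aggarwal, Schieber, and Tokuyama [1]. Our rounding is a form of $\alpha$-point scheduling [9], with a non-uniform random $\alpha$ as in [5]. Reducing the ratios to $0$ and $1$ is familiar from analyses of Smith's rule on parallel machines [8, 11]. The scheme uses shifting [7], decomposition by ratios in the spirit of [13], and enumeration of the largest items [6].

**Paper organization:** Section 2 fixes notation. Section 3 analyzes FRO, and Section 4 presents the approximation scheme. Section 5 lists open problems.

## 2. PRELIMINARIES

Throughout, $w_i>0$ and $p_i\ge0$. Scaling does not affect approximation ratios, so we do not require the $p_i$ to sum to $1$. We call $w_i$ the *weight* of box $i$ and write $w(S)$ and $p(S)$ for sums over a set $S$. The boxes are numbered so that
$$p_1/w_1\ge\dots\ge p_N/w_N,$$
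with ties broken arbitrarily. Put $x_k=\sum_{i\le k}w_i$ and $q_k=\sum_{i>k}p_i$.

A strategy $\mathcal A$ assigns a round $\mathcal A(i)$ to each box $i$. Empty rounds are allowed, and $|\mathcal A|$ is the number of nonempty rounds. Let $W_d$ and $P_d$ be the weight and the probability of round $d$, and put $X_d=\sum_{e\le d}W_e$ and $Q_d=\sum_{e>d}P_e$. Then
$$\mathrm{cost}(\mathcal A)=\sum_dP_dX_d=\sum_dW_dQ_{d-1}=\sum_{i,j:\ \mathcal A(i)\le\mathcal A(j)}w_ip_j. \tag{1}$$
OPT denotes an optimal strategy with at most $D$ rounds.

**Payments:** In the last sum of (1), each box $i$ pays $w_ip_i$. A pair $i<j$ pays $w_ip_j$ if $i$ is unlocked first, $w_jp_i$ if $j$ is unlocked first, and both amounts if the two share a round. By the numbering, $w_ip_j$ is the least of these payments. Hence, in any strategy, the terms that involve box $k$ add up to at least
$$c_k=p_kx_k+w_kq_k.$$

**Algorithm FRO:** A strategy is *ordered* if $\mathcal A(1)\le\dots\le\mathcal A(N)$. Splitting a round of an ordered strategy in two does not increase its cost. FRO returns a cheapest ordered strategy with at most $D$ rounds. Denote its cost by $F(D)$. The next fact is a special case of a property of Monge paths [1].

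**Proposition 1.** *The function $F$ is non-increasing and convex on the positive integers.*

*Proof.* Monotonicity is clear. An ordered strategy is a sequence $0=a_0\le\dots\le a_D=N$, and its cost is $\sum_d(x_{a_d}-x_{a_{d-1}})q_{a_{d-1}}$. Let $D\ge2$, and let $a$ and $b$ be optimal sequences for $D-1$ and $D+1$ rounds. Take the largest $s\in\{0,\dots,D-2\}$ with $a_s\le b_{s+1}$. Then $a_s\le b_{s+1}\le b_{s+2}\le a_{s+1}$. The sequences
$$(a_0,\dots,a_s,b_{s+2},\dots,b_{D+1})\quad\text{and}\quad(b_0,\dots,b_{s+1},a_{s+1},\dots,a_{D-1})$$
have $D$ rounds each. Their total cost is
$$F(D-1)+F(D+1)+(x_{a_{s+1}}-x_{b_{s+2}})(q_{b_{s+1}}-q_{a_s}),$$
and the last term is at most $0$. □

## 3. ALGORITHM FRO FOR ANY NUMBER OF ROUNDS

**Theorem 1.** *For every instance with positive costs, every $D\ge1$, and every way of breaking ties,*
$$\mathrm{cost}(\mathrm{FRO})\le\tfrac87\,\mathrm{cost}(\mathrm{OPT}).$$
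*For each pair $N>D\ge2$, the constant $8/7$ cannot be decreased.*

*Proof.* Let $\lambda=F(D)-F(D+1)\ge0$. By Proposition 1, $D$ minimizes $F(m)+\lambda m$ over $m\ge1$. Lemma 1 below, applied to OPT, gives an ordered strategy $\mathcal A$ with
$$F(D)+\lambda D\le\mathrm{cost}(\mathcal A)+\lambda|\mathcal A|\le\tfrac87\,\mathrm{cost}(\mathrm{OPT})+\lambda D.$$
This proves the upper bound. Tightness is Lemma 7. □

### 3.1 A price for rounds

**Lemma 1.** *For every strategy $\mathcal O$ and every $\lambda\ge0$, there is an ordered strategy $\mathcal A$ with*
$$\mathrm{cost}(\mathcal A)+\lambda|\mathcal A|\le\tfrac87\,\mathrm{cost}(\mathcal O)+\lambda|\mathcal O|.$$

We derive this from a rounding statement. It allows the cost to exceed the factor $8/7$, provided that rounds are saved in return.

**Lemma 2.** *For every strategy $\mathcal O$, there are a random ordered strategy $\mathcal A$ and numbers $s_1,\dots,s_N\ge0$ such that*
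$$\mathbb E|\mathcal A|\le|\mathcal O|-\sum_ks_k, \tag{2}$$
$$\mathbb E\,\mathrm{cost}(\mathcal A)\le\tfrac87\,\mathrm{cost}(\mathcal O)+\tfrac1{14}\sum_ks_kc_k. \tag{3}$$

*Proof of Lemma 1.* We use induction on $N$, the case $N=0$ being trivial. If $c_k\le14\lambda$ for all $k$, add $\lambda$ times (2) to (3). The required inequality then holds in expectation, and so it holds for some outcome.

Otherwise, take $k$ with $c_k>14\lambda$. Deleting box $k$ from $\mathcal O$ lowers its cost by at least $c_k$. Let $\mathcal A'$ be the ordered strategy that induction gives for the remaining boxes. Insert $k$ at its place in the order as a round of its own, splitting one round of $\mathcal A'$ if necessary. This adds at most two rounds and at most $c_k$ to the cost. The resulting $\mathcal A$ satisfies
$$\mathrm{cost}(\mathcal A)+\lambda|\mathcal A|\le\tfrac87\big(\mathrm{cost}(\mathcal O)-c_k\big)+\lambda|\mathcal O|+c_k+2\lambda.$$
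This suffices because $2\lambda<c_k/7$. □

Sections 3.2–3.4 prove Lemma 2.

### 3.2 The rounding

Discard the empty rounds of $\mathcal O$, and let $W_d$ and $X_d$ refer to $\mathcal O$. We divide the segment $[0,x_N]$ in two ways. Box $k$ occupies $I_k=[x_{k-1},x_k]$, and round $d$ defines the *window* $J_d=[X_{d-1},X_d]$. Let $z_{kd}$ be the length of $I_k\cap J_d$. If $z_{kd}>0$, we say that $k$ *meets* $J_d$ and call the intersection a *piece* of $k$. Two distinct boxes meet at most one common window.

A box is *whole* if it has one piece, *split* if it has two, and *shattered* if it has more. Every piece of a shattered box, apart from its two end pieces, is an entire window. These are its *private* windows. A shattered box $k$ is *barred* from each window of length at least $w_k$ that it meets. Its private windows are shorter than $w_k$, so it is not barred from them.

Draw a single number $\theta\in[0,1]$, with density $3/7$ on $[\frac25,\frac35]$ and density $8/7$ elsewhere. This distribution is symmetric about $\frac12$. Its distribution function is
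$$\varphi(f)=\frac{8f-\Gamma(f)}7,\qquad\text{where}\quad
\Gamma(f)=\begin{cases}0,&f\le2/5,\\ 5f-2,&2/5\le f\le3/5,\\ 1,&f\ge3/5.\end{cases}$$
We will use
$$\Gamma(1-f)=1-\Gamma(f),\qquad\Gamma(f)\le\tfrac53f. \tag{4}$$

**The rule:** Assign each box $k$ to the window that contains $x_{k-1}+\theta w_k$. If $k$ is barred from that window, assign it to its first private window instead. The boxes assigned to $J_d$ form round $d$ of $\mathcal A$.

With probability $1$, each box goes to a window that it meets, so $\mathcal A$ is ordered. Let $s_k$ be the expected number of private windows of $k$ that stay empty, with $s_k=0$ if $k$ is not shattered. Then (2) holds. For a shattered box with $m$ pieces,
$$s_k=m-3+\sum_z\varphi(z/w_k), \tag{5}$$
where $z$ runs over the lengths of its end pieces in windows from which it is not barred.

For distinct boxes $i$ and $j$, define
$$\Delta_{ij}=8\sum_dz_{id}z_{jd}-7w_iw_j\Pr[\mathcal A(i)=\mathcal A(j)].$$
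These numbers are nonnegative. Indeed, $\Delta_{ij}=0$ if the boxes meet no common window. Suppose that $i<j$ both meet $J_d$, and put $f=z_{id}/w_i$ and $f'=z_{jd}/w_j$. Both can be assigned to $J_d$ only if $1-f\le\theta\le f'$. This range has length $\max(0,f+f'-1)\le ff'$, so its probability is at most $\frac87ff'$.

### 3.3 The cost of the rounding

**Reduction to two ratios:** Fix the weights, the numbering, and $\mathcal O$. The rounding does not use the probabilities, and both sides of (3) are linear in them. Put $r_n=p_n/w_n$ and $r_{N+1}=0$. Then
$$(p_1,\dots,p_N)=\sum_{n=1}^N(r_n-r_{n+1})\,(w_1,\dots,w_n,0,\dots,0),$$
and the coefficients are nonnegative. It therefore suffices to prove (3) when $p_k=w_k$ for $k\le n$ and $p_k=0$ for $k>n$.

Call the first $n$ boxes *live* and the others *dead*, and let $t=x_n$. Now $c_k=w_kt$ for a live box and $c_k=0$ for a dead box. Inequality (3) becomes
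$$8\,\mathrm{cost}(\mathcal O)-7\,\mathbb E\,\mathrm{cost}(\mathcal A)+\frac t2\sum_{k\le n}s_kw_k\ge0. \tag{6}$$

**A lower bound on the cost of $\mathcal O$:** Let $h(x)$ be the right endpoint of the window that contains $x$, and let $\Phi=\int_0^th$. Fix a live box $k^*$ of maximum weight $M$, and let $e=\mathcal O(k^*)$. Since $\mathcal O$ places all of $k^*$ in one round, the window $J_e$ has length $W_e\ge M$. Let $\ell$ be the length of $J_e\cap[0,t]$, and put
$$\eta=\max(0,M-\ell).$$

**Lemma 3.** $\mathrm{cost}(\mathcal O)\ge\Phi+M\eta$.

*Proof.* Rearrange the boxes on the segment so that round $d$ of $\mathcal O$ fills $J_d$. Then $\mathrm{cost}(\mathcal O)$ is the integral of $h$ over the set occupied by the live boxes. This set has measure $t$, and $h$ is non-decreasing. Hence $\mathrm{cost}(\mathcal O)\ge\Phi$. Treating $k^*$ separately also gives
$$\mathrm{cost}(\mathcal O)\ge\int_0^{t-M}h+MX_e.$$
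Suppose that $\eta>0$. Then $\ell<W_e$, so $t<X_e$ and $t-\ell\le X_{e-1}$. Thus $h\le X_e$ on $(t-M,t)$. On the subinterval $(t-M,t-\ell)$, which has length $\eta$, we have $h\le X_{e-1}\le X_e-M$. Therefore $\int_{t-M}^th\le MX_e-M\eta$. □

**An identity:** Write $\Phi=\sum_{k\le n}\sum_dz_{kd}X_d$, and expand $X_d$ as the total length of the pieces in $J_1,\dots,J_d$. This gives the first formula below, and (1) gives the second:
$$\Phi=\frac{t^2}2+\frac12\sum_{k\le n}\sum_dz_{kd}^2+\sum_{i<j,\ i\le n}\ \sum_dz_{id}z_{jd},$$
$$\mathbb E\,\mathrm{cost}(\mathcal A)=\frac{t^2}2+\frac12\sum_{k\le n}w_k^2+\sum_{i<j,\ i\le n}w_iw_j\Pr[\mathcal A(i)=\mathcal A(j)].$$
For a live box $k$, put
$$T_k=4\sum_dz_{kd}^2-3w_k^2+\tfrac12s_kw_kt.$$
The two formulas show that $8\Phi-7\,\mathbb E\,\mathrm{cost}(\mathcal A)+\frac t2\sum_{k\le n}s_kw_k$ equals
$$\Psi=\sum_{i<j\le n}w_iw_j+\sum_{k\le n}T_k+\sum_{i<j,\ i\le n}\Delta_{ij}. \tag{7}$$
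By Lemma 3, inequality (6) follows once we show $\Psi\ge-8M\eta$. Only the terms $T_k$ in (7) can be negative. We first bound them one box at a time, and then treat the boxes that meet $J_e$ together.

**One box:** For a live box $k$, let $R_k=\frac12\sum_j\Delta_{jk}$, summed over the boxes $j\ne k$ that meet a window from which $k$ is barred. All of these terms $\Delta_{jk}$ occur in (7).

**Lemma 4.** *Every live box $k$ satisfies $T_k+R_k\ge w_k\min(t,2w_k)-3w_k^2$.*

*Proof.* Scale so that $w_k=1$, and regard $t$ as a free parameter in the definition of $T_k$. Then $T_k+R_k$ is affine and non-decreasing in $t$, and it is at least $-3$ at $t=0$. It suffices to show that it is at least $-1$ at $t=2$, that is,
$$4\sum_dz_{kd}^2+s_k+R_k\ge2. \tag{8}$$
If $k$ has at most two pieces, the first term is already at least $2$. Suppose that it has $m\ge3$ pieces. For each of the $m-2$ private pieces we use
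$$4z^2\ge\tfrac{24}7z-\tfrac{36}{49}.$$

Now consider an end piece of length $z$. If $k$ is barred from its window, that window has length at least $1$ and contributes at least $4z(1-z)$ to $R_k$. Together with $4z^2$, this gives at least $4z$. If $k$ is not barred, the piece contributes $\varphi(z)\ge\min\big(\frac{8z}7,\frac{3z+2}7\big)$ to (5), and
$$4z^2+\tfrac{8z}7=\tfrac{24}7z-\tfrac{16}{49}+\big(2z-\tfrac47\big)^2,\qquad
4z^2+\tfrac{3z+2}7=\tfrac{24}7z-\tfrac{31}{112}+\big(2z-\tfrac34\big)^2.$$
Since $\frac{31}{112}<\frac{16}{49}$, each end piece accounts for at least $\frac{24}7z-\frac{16}{49}$ in every case. The lengths of the pieces sum to $1$, so the left side of (8) is at least
$$\tfrac{24}7-\tfrac{32}{49}-\tfrac{36}{49}(m-2)+(m-3)=\tfrac{100}{49}+\tfrac{13}{49}(m-3)>2.\qquad\square$$

**The core:** The *core* is the set of live boxes that meet $J_e$. The *core terms* of (7) are the products $w_iw_j$ of two core boxes, the terms $T_k$ of core boxes, and the terms $\Delta_{ij}$ for which both boxes meet $J_e$.

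**Lemma 5.** *The core terms sum to at least $-4M\eta$.*

We prove this in Section 3.4. First we show that it completes the argument.

*Proof of Lemma 2.* Consider the sums $R_k$ of the live boxes outside the core. They contain no core term, and together they use each $\Delta_{ij}$ with coefficient at most $1$.

Let $k\ne k^*$ be a live box outside the core. Since $t\ge M+w_k\ge2w_k$, Lemma 4 gives
$$T_k+R_k+w_kw_{k^*}\ge w_k(M-w_k)\ge0.$$

If $k^*$ is also outside the core, then $t\ge M+\ell\ge2M-\eta$, and Lemma 4 gives $T_{k^*}+R_{k^*}\ge-M^2-M\eta$. The products of $w_{k^*}$ with the weights of the core boxes sum to at least $M\ell\ge M^2-M\eta$. These contributions together are at least $-2M\eta$.

Add the core terms. Every $T_k$ has now been counted, no term of (7) has been used more than once in total, and the unused terms are nonnegative. By Lemma 5, $\Psi\ge-6M\eta$. This proves (6), and hence (3). □

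### 3.4 The core

No live box is longer than $J_e$. Thus the core consists of whole boxes inside $J_e$, at most one box that crosses the left end of $J_e$, and at most one other box that crosses the right end.

Let the left crossing box have weight $u=a+a'$, where $a'$ is its length inside $J_e$ and $a$ is its length outside. Write $v=b+b'$ in the same way for the right crossing box. If the core has no crossing box at an end, we use a split box of weight $0$ there. For the left box, define
$$(\tau,G)=\begin{cases}\big(u^2-8aa',\ \ u\,\Gamma(a'/u)\big)&\text{if it is split,}\\[2pt] \big(u^2-8aa'-2a^2,\ \ 8a'\big)&\text{if it is shattered,}\end{cases}$$
with $G=0$ if $u=0$. Define $(\tau',G')$ from $v,b,b'$ likewise. Finally, put
$$H=\begin{cases}8ab+vG+uG'-uv&\text{if both boxes are split and }a'b'>ab,\\ 8a'b'&\text{otherwise,}\end{cases}$$
$$S(y)=y^2+uv+y(u+v+G+G')+\tau+\tau'+H.$$

The next lemma is purely algebraic.

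**Lemma 6.** *Let $a,a',b,b',y\ge0$ and $\max(u,v)\le a'+y+b'$. Then $S(y)\ge0$, whichever of the two types each box has.*

*Proof of Lemma 5.* Let $y_0$ be the total weight of the whole boxes in the core, so that $\ell=a'+y_0+b'$. We evaluate the core terms in four groups.

*Whole boxes.* These have $T_i=w_i^2$ and $\Delta_{ij}=w_iw_j$. Together with their products, they contribute $y_0^2$.

*A crossing box with the whole boxes.* For the left box, the products sum to $uy_0$. If it is split, it is assigned to $J_e$ with probability $\varphi(a'/u)$, and its $\Delta$-terms sum to $y_0(8a'-7u\varphi(a'/u))=y_0G$. If it is shattered, it is barred from $J_e$, and they sum to $8a'y_0=y_0G$. The right box likewise contributes $y_0(v+G')$.

*The two crossing boxes.* Their product is $uv$. They can both be assigned to $J_e$ with positive probability only if both are split and $f+f'>1$, where $f=a'/u$ and $f'=b'/v$. The last condition is equivalent to $a'b'>ab$. In that case their $\Delta$-term is
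$$uv\big[8ff'-7(\varphi(f)+\varphi(f')-1)\big]=uv\big[8(1-f)(1-f')+\Gamma(f)+\Gamma(f')-1\big]=H.$$
Otherwise it is $8a'b'=H$.

*The term $T$ of a crossing box.* If the left box is split, then $T=4(a^2+a'^2)-3u^2=\tau$. Suppose that it is shattered, with $\nu\ge2$ pieces outside $J_e$. By convexity, (5), and $u\ge a$,
$$T\ge4a'^2-3u^2+\Big[\frac{4a^2}\nu+\frac{(\nu-2)at}2\Big].$$
The bracket is affine and non-decreasing in $t$. It is nonnegative at $t=0$, and at $t=2a$ it equals $(4/\nu+\nu-2)a^2\ge2a^2$. Hence it is at least $a\min(t,2a)$. Since $t\ge a+\ell\ge2a-\eta$, we get
$$T\ge4a'^2-3u^2+2a^2-a\eta=\tau-a\eta.$$
The same reasoning applies to the right box.

If $\eta=0$, the core terms therefore sum to at least $S(y_0)$. This is nonnegative by Lemma 6, because $\ell\ge M\ge\max(u,v)$.

If $\eta>0$, then $t<X_e$, so $v=0$. Now $a'+(y_0+\eta)=M\ge u$, and Lemma 6 gives $S(y_0+\eta)\ge0$. Consequently,
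$$S(y_0)\ge-\eta(2y_0+\eta+u+G)\ge-3M\eta-G\eta.$$
If the left box is split, then $G\le M$ and we are done. If it is shattered, we also count its $\Delta$-terms with the dead boxes that meet $J_e$. These sum to $8a'(W_e-\ell)\ge G\eta$. The core terms then sum to at least $S(y_0)-a\eta+G\eta\ge-4M\eta$. □

*Proof of Lemma 6.* The hypothesis is equivalent to
$$a\le y+b',\qquad b\le y+a'. \tag{9}$$
We start with an inequality for a single split box:
$$u^2+x^2+x(u+G)\ge8a'x\qquad\text{for }0\le x\le a. \tag{10}$$
It is trivial if $u=0$, so scale to $u=1$. Since $a'\le1-x$, we have $8a'-G=7\varphi(a')\le7\varphi(1-x)$. The left side of (10) minus the right side is therefore at least
$$9x^2-7x+1+x\,\Gamma(1-x).$$
For $x\le\frac25$ this equals $(3x-1)^2$. For $x\ge\frac25$ we have $\Gamma(1-x)\ge3-5x$, and it is at least $(2x-1)^2$. This proves (10).

The expression $S(y)$ is symmetric in the two boxes, so there are three cases.

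**Case 1: both boxes are split.** The case $u=v=0$ is trivial, so by symmetry and scaling assume $v\le u=1$. Since $S$ increases with $y$, by (9) it suffices to consider $y=\max(0,a-b')$.

If $a'b'\le ab$, then $H=8a'b'$ and
$$S(y)\ge\big[1+y^2+y(1+G)-8a'(a-b')\big]+\big[v+v^2-8bb'\big].$$
The first bracket is nonnegative by (10), since $a-b'\le y\le a$. The second is nonnegative since $8bb'\le2v^2$.

If $a'b'>ab$, put $g=v-G'$ and $\zeta=y+v-a$. By (4), $g\le\frac53b$. Also $\zeta=\max(b,v-a)$, so $b\le\zeta\le1$. Regrouping gives
$$S(y)=\big[1-8aa'+(y+v)^2+(y+v)(1+G)\big]-g(1+y)-8b(b'-a).$$
By (10) with $x=a$, the bracket is at least $\zeta(\zeta+2a+1+G)$. This is at least $\zeta^2+2\zeta$, because $1-G=\Gamma(a)\le2a$. Using $b'-a=\zeta-b-y$ and $gy\le8by$, we obtain
$$S(y)\ge\zeta^2+\big(2\zeta-\tfrac53b\big)-8b\zeta+8b^2.$$
The expression in parentheses is nonnegative, so multiplying it by $\zeta\le1$ does not increase it. Hence
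$$S(y)\ge3\zeta^2-\tfrac{29}3b\zeta+8b^2\ge0,$$
where the last step uses $(29/3)^2<96$.

**Case 2: the left box is shattered and the right box is split.** Put $\xi=y+b'-a\ge0$. Then
$$S(y)=\big[u^2-2a^2+u(v+y)+8a'\xi\big]+\big[v^2-8bb'+y^2+y(v+G')\big].$$
Since $v+y=\xi+a+b$, the first bracket equals
$$a'(u+2a)+u(\xi+b)+8a'\xi\ \ge\ a'(u+2a+b+3\xi)\ \ge\ a'(v+b+2y+2b').$$
The last step uses $u+\xi=a'+y+b'\ge v$ and $a+\xi=y+b'$. By (10) for the right box with $x=b$, the second bracket is at least
$$-(b-y)(b+y+v+G')\ \ge\ -a'(b+y+v+2b'),$$
where we used (9) and $G'\le2b'$. The sum of the two bounds is nonnegative.

**Case 3: both boxes are shattered.** Put $\alpha=a-y\le b'$ and $\beta=b-y\le a'$. Then
$$S(y)=u^2+v^2+uv+y^2+y(u+v)-2a^2-2b^2-8E,$$
where $E=a'\alpha+b'\beta-a'b'$.

If $\beta\le0$, then $E\le0$. Moreover $u^2+u(v+y)\ge2a^2$ by (9), and $v^2+vy\ge2b^2$ because $y\ge b$. So $S(y)\ge0$. The case $\alpha\le0$ is symmetric.

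If $\alpha,\beta>0$, let $\sigma=\alpha+\beta$. We have $E=\alpha\beta-(a'-\beta)(b'-\alpha)\le\alpha\beta$, and therefore
$$2a^2+2b^2+8E\le2\sigma^2+4\alpha\beta+4\sigma y+4y^2\le3\sigma^2+4\sigma y+4y^2.$$
Both $u$ and $v$ are at least $\sigma+y$, so the other terms of $S(y)$ sum to at least $3\sigma^2+8\sigma y+6y^2$. □

### 3.5 Tightness

We extend the two-round example of [3] by boxes that cost almost nothing but each need a round of their own.

**Lemma 7.** *For all $N>D\ge2$, there are instances on which the ratio of FRO is arbitrarily close to $8/7$, however ties are broken.*

*Proof.* Let $\delta>0$ be small. For $i\le D-2$, set $w_i=\delta^{2(D-1-i)}$ and $p_i=\delta/w_i$. Set $(w_{D-1},p_{D-1})=(1,1+\delta)$ and $(w_D,p_D)=(3,3)$. The other $N-D$ boxes have weight $1/(N-D)$ and probability $0$. This numbering is the ratio order, and only identical boxes are tied.

If boxes $i$ and $i+1$ share a round for some $i\le D-2$, the cost is at least $w_{i+1}p_i=1/\delta$. Any other ordered strategy has at most two rounds left for boxes $D-1,\dots,N$. It pays at least $4\cdot4=16$ if boxes $D-1$ and $D$ share a round, and at least $1+3\cdot5=16$ if they do not.

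On the other hand, unlock the first $D-2$ boxes one at a time, then box $D$, and then all the rest. The cost of this strategy tends to $3\cdot3+1\cdot5=14$ as $\delta\to0$. □

## 4. AN EFFICIENT PTAS FOR ANY NUMBER OF ROUNDS

**Theorem 2.** *There is a deterministic algorithm that, given an instance with positive costs, any $D\le N$, and $0<\varepsilon\le1$, returns a strategy with at most $D$ rounds and cost at most $(1+\varepsilon)\,\mathrm{cost}(\mathrm{OPT})$. It uses $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}N^4$ arithmetic operations.*

Call a strategy *$K$-blocked* if it divides $1,\dots,N$ into intervals, called *blocks*, and searches them from left to right, giving each block at most $K$ rounds of its own. The order inside a block is unrestricted. FRO finds the best $1$-blocked strategy.

*Proof.* Let $K=\lceil12/\varepsilon^2\rceil$. By Lemma 8 below, some $K$-blocked strategy with at most $D$ rounds costs at most $(1+\varepsilon)^2\mathrm{cost}(\mathrm{OPT})$. By (1), a block $B=\{i+1,\dots,j\}$ contributes $x_i\,p(B)$ plus the cost of its strategy on the instance $B$ alone.

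For every interval $B$ and every $\kappa\le K$, compute a $(1+\varepsilon)$-approximate $\kappa$-round strategy for $B$ by Lemma 9. Then find the cheapest concatenation of these strategies with at most $D$ rounds. This is a dynamic program whose state consists of the last box covered and the number of rounds used, and it takes $O(N^2DK)$ operations.

The resulting ratio is at most $(1+\varepsilon)^3\le1+7\varepsilon$, and the total number of operations is $O(K^{\lceil K/\varepsilon\rceil+2}N^4)$. Replacing $\varepsilon$ by $\varepsilon/7$ gives the theorem. □

### 4.1 Short blocks suffice

**Lemma 8.** *Let $0<\varepsilon\le1$ and $K=\lceil12/\varepsilon^2\rceil$. Some $K$-blocked strategy with at most $D$ rounds costs at most $(1+\varepsilon)^2\mathrm{cost}(\mathrm{OPT})$.*

*Proof.* For each integer $j$, merge the nonempty rounds $d$ of OPT that have $X_d\in[(1+\varepsilon)^j,(1+\varepsilon)^{j+1})$. This multiplies the cost by at most $1+\varepsilon$. Call the result $\mathcal O$, let $L=|\mathcal O|\le D$, and let $X_d,P_d,Q_d$ now refer to $\mathcal O$. The values $X_d$ lie in distinct intervals of the above form, so $\sum_{d\le e}X_d\le(2+1/\varepsilon)X_e$. Hence
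$$\sum_{d=1}^LX_dQ_{d-1}=\sum_eP_e\sum_{d\le e}X_d\le\frac3\varepsilon\,\mathrm{cost}(\mathcal O). \tag{11}$$

For $1\le d<L$, put $\rho_d=Q_d/X_d$ and $B_d=\{i:p_i/w_i>\rho_d\}$. Let $B_0=\emptyset$ and $B_L=\{1,\dots,N\}$. These sets are nested prefixes of the ratio order. We claim that, for $1\le d<L$,
$$w(B_d)\le2X_d,\qquad p(B_L\setminus B_d)\le2Q_d. \tag{12}$$
If $Q_d>0$, this follows from
$$\rho_d\,w(B_d)+p(B_L\setminus B_d)=\sum_i\min(\rho_dw_i,p_i)\le\rho_dX_d+Q_d=2Q_d.$$
If $Q_d=0$, then $B_d$ is the set of boxes of positive probability, and they all lie in the first $d$ rounds. So (12) holds in this case too.

Fix a residue modulo $K$, and *mark* the indices $d\in\{1,\dots,L-1\}$ with that residue. List them as $d_1<\dots<d_m$, and put $d_0=0$ and $d_{m+1}=L$. The $l$th block is $B_{d_l}\setminus B_{d_{l-1}}$. Move each of its boxes $i$ to the round in $\{d_{l-1}+1,\dots,d_l\}$ that is nearest to $\mathcal O(i)$. The new strategy is $K$-blocked and has at most $L$ rounds.

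A pair from different blocks now makes its least possible payment. Within a block, the new round is a non-decreasing function of the old one. A pair therefore pays more only if its boxes were in different rounds and now share a round. Such a pair lies, for some marked $d$, in one of the sets
$$U_d=\{i\in B_d:\mathcal O(i)\ge d\},\qquad V_d=\{i\notin B_d:\mathcal O(i)\le d+1\}.$$
This also covers a block with a single round: since $K\ge2$, such a block is the first or the last.

By (12), the cost increases by at most
$$\sum_{d\text{ marked}}\big(w(U_d)p(U_d)+w(V_d)p(V_d)\big)\le2\sum_{d\text{ marked}}\big(X_dQ_{d-1}+X_{d+1}Q_d\big).$$
By (11), the average of this bound over the $K$ residues is at most $\frac{12}{K\varepsilon}\mathrm{cost}(\mathcal O)\le\varepsilon\,\mathrm{cost}(\mathcal O)$. The best residue gives the required strategy. □

### 4.2 Searching one block

**Lemma 9.** *For an instance with at most $N$ boxes and a limit of $\kappa$ rounds, a $(1+\varepsilon)$-approximate strategy can be found with $O(\kappa^{\lceil\kappa/\varepsilon\rceil+1}N^2)$ operations.*

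*Proof.* Let $C$ be the optimal cost. Call the $\lceil\kappa/\varepsilon\rceil$ boxes with the largest products $w_ip_i$ *large*, or all boxes if there are fewer. Call the others *small*. By (1), $\sum_iw_ip_i\le C$, so each small box has $w_ip_i\le\varepsilon C/\kappa$.

We first show that some strategy of cost at most $(1+\varepsilon)C$ keeps the small boxes in ratio order. Start from an optimal strategy and leave the large boxes in place. Remove the small boxes and refill the rounds with them in ratio order, restoring every $W_d$. Where necessary, cut a box into parts and divide its probability in proportion to weight. At most $\kappa-1$ boxes are cut. The first $d$ rounds receive the greatest probability that small boxes of the given total weight can supply, so no $Q_d$ increases. By (1), with the parts treated as boxes, the cost is at most $C$.

Now place each cut box, independently, in the round of one of its parts, chosen with probability proportional to weight. The expected payment of each pair of distinct boxes is unchanged. The payment of a cut box with itself rises by at most $w_ip_i$. The expected cost is therefore at most $(1+\varepsilon)C$, and the small boxes are in ratio order in every outcome.

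The algorithm tries all assignments of the large boxes to rounds, of which there are at most $\kappa^{\lceil\kappa/\varepsilon\rceil}$. For a fixed assignment, let $a_d$ be the number of small boxes in the first $d$ rounds. With the small boxes in ratio order, the term $P_dX_d$ of (1) depends only on $d$, $a_{d-1}$, and $a_d$. Dynamic programming therefore finds the best sequence $(a_d)$ with $O(\kappa N^2)$ operations. □

## 5. OPEN PROBLEMS

For typical tokens, where $p_i$ is proportional to $w_i$, the ratio of FRO for two rounds is about $1.108$ [3]. Theorem 1 bounds it by $8/7$ for every $D$, but the instances of Lemma 7 are not typical. We do not know the exact ratio for typical tokens when $D\ge3$.

The best $K$-blocked strategy loses a factor of at most $8/7$ for $K=1$, and of at most $1+O(K^{-1/2})$ in general. The true dependence on $K$ remains to be determined. A better bound would speed up the scheme of Section 4.

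Our analysis of FRO uses the linearity of the cost in the probability vector. This linearity is lost when several independent tokens must all be found, and it is not clear which order should replace the ratio order in that setting.
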